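# Set-based minmax robust combinatorial optimization with a common cardinality constraint: sharp approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial optimization problems with $k$ objectives in which at most $\Gamma$ elements deviate from their nominal costs, the same elements in all objectives. Solutions are compared by set-based minmax robust efficiency. For every $k$ and $\Gamma$ we determine the threshold $\alpha(k,\Gamma)$ for approximating the efficient set. Any larger factor is achieved by solving polynomially many deterministic subproblems, whereas any smaller factor can require exponentially many solutions. The threshold is infinite for $\Gamma<k$ and equals $1$ for $\Gamma\geqq k=2$. For $k\geqq3$ it equals $1+1/\lfloor(\Gamma-2)/(k-2)\rfloor$ for all but finitely many $\Gamma$. For minimizing the worst case of one given disutility function we obtain better factors. They are optimal unless $\mathrm P=\mathrm{NP}$, except possibly for finitely many $\Gamma$ for each $k\geqq6$. Finally, we show that testing a path for exact efficiency is $\Pi_3^p$-complete, even for two objectives.

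## 1 Multi-objective robust optimization with common deviations

### 1.1 Introduction

When a problem has several uncertain objectives, one disturbance often affects many of them. An accident on a road raises travel time, fuel consumption and risk together. A robust model should therefore distinguish a route on which all objectives can deteriorate at once from a route on which they can only deteriorate separately.

Bertsimas and Sim [BS03] proposed to bound the number of disturbed elements by a parameter $\Gamma$, and they reduced the single-objective robust problem to linearly many deterministic ones. Raith, Schmidt, Schöbel and Thom [RSST17] extended this reduction to several objectives that are disturbed independently. Each solution then has a single worst case vector. As a topic for further research, they name the variant in which the disturbed elements are the same for all objectives. There, the worst case of a solution is a set of vectors, and solutions are compared by the set-based efficiency of Ehrgott, Ide and Schöbel [EIS14].

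Methods for the set-based concept include scalarizations [EIS14, SST19], labeling algorithms for finite scenario sets [RSST18] and epigraphical reformulations [EQ22]. For deterministic problems, Papadimitriou and Yannakakis [PY00] showed that polynomially many solutions always approximate the efficient set within $1+\varepsilon$; see [DY09, BHR+23] for refinements. Such sets also give approximation schemes for monotone functions of the objectives [MS13]. We know of no corresponding result for set-based efficiency with cardinality-constrained uncertainty.

In this paper we determine how far the theorems of [BS03] and [PY00] carry over to this model. Both hold up to a factor $\alpha(k,\Gamma)$, and no smaller factor is possible. For example, with three objectives and $\Gamma\geqq3$, we approximate the robust efficient paths within $(\Gamma-1)/(\Gamma-2)+\varepsilon$ in polynomial time. Below $(\Gamma-1)/(\Gamma-2)$, exponentially many paths can be necessary. In contrast to the deterministic case, serving one decision maker is strictly easier than serving all of them.

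The rest of Section 1 contains the definitions and the main theorems. Section 2 develops one algorithmic approach for large $\Gamma$ and one for small $\Gamma$. Section 3 proves the lower bounds for the shortest path problem.

### 1.2 Set-based robust efficiency

**Notation 1.** For vectors, $\leqq$ and $\max$ are meant componentwise. For $A,B\subseteq\mathbb R^k$ we write $A\preceq B$ if for every $a\in A$ there is a $b\in B$ with $a\leqq b$. For vectors $v_e$ and a set $S$ let $v(S):=\sum_{e\in S}v_e$.

**Definition 2.** An *instance* $(E,Q,\hat c,\delta,\Gamma)$ consists of a finite set $E$, an implicitly given family $Q\neq\emptyset$ of nonempty subsets of $E$, nominal costs $\hat c_e\in\mathbb Z^k_{\geqq0}$, deviations $\delta_e\in\mathbb Z^k_{\geqq0}$ and an integer $\Gamma\geqq1$. Its uncertainty set is
$$\mathcal U:=\big\{c:\ \hat c_e\leqq c_e\leqq\hat c_e+\delta_e\ \ \forall\,e\in E,\quad|\{e:c_e\neq\hat c_e\}|\leqq\Gamma\big\}.$$
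For $F\subseteq E$ and $q\in Q$ let
$$D(F):=\{\delta(S):S\subseteq F,\ |S|\leqq\Gamma\},\qquad Z(q):=\hat c(q)+D(q).$$

We have $Z(q)\subseteq\{c(q):c\in\mathcal U\}\preceq Z(q)$, so $Z(q)$ describes the worst cases of $q$. The number $k\geqq2$ of objectives is fixed throughout.

**Definition 3.** A solution $p$ *dominates* $q$ if for every $y\in Z(p)$ there is a $y'\in Z(q)$ with $y\leqq y'$ and $y\neq y'$. A solution that is not dominated is *robust efficient* [EIS14]. For $\gamma\geqq1$, a set $P\subseteq Q$ is *$\gamma$-complete* if for every $q\in Q$ there is a $p\in P$ with $Z(p)\preceq\gamma Z(q)$.

Comparing the worst cases of the individual objectives, as in [RSST17], gives no guarantee in this sense.

**Example 4.** Let $\hat c=0$ and $\Gamma=1$. Let $p$ consist of one element with deviation $(1,1)$, and let $q$ consist of two elements with deviations $(1,0)$ and $(0,1)$. Both have worst case $1$ in each objective, but $Z(p)\preceq\gamma Z(q)$ holds for no $\gamma$.

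### 1.3 Preferences and deterministic subproblems

**Definition 5.** A *disutility function* is a nondecreasing function $u:\mathbb R^k_{\geqq0}\to\mathbb R_{\geqq0}$ with $u(\gamma y)\leqq\gamma u(y)$ for all $\gamma\geqq1$. We set
$$z^u(q):=\max_{c\in\mathcal U}u(c(q))=\max_{y\in Z(q)}u(y).$$

Our algorithms access $u$ only by evaluating it. Examples are monotone norms and the *min-ordering functions* $u_x(y):=\min\{y_i/x_i:x_i>0\}$ for $0\neq x\geqq0$ (cf. [SST19]). The next lemma shows that a $\gamma$-complete set contains a $\gamma$-approximate solution for every decision maker.

**Lemma 6.** *Let $\gamma\geqq1$. Then $Z(p)\preceq\gamma Z(q)$ if and only if $z^u(p)\leqq\gamma z^u(q)$ for all disutility functions $u$.*

*Proof.* The forward implication follows from Definition 5. Conversely, let $0\neq x\in Z(p)$. Then $1\leqq z^{u_x}(p)\leqq\gamma z^{u_x}(q)$, so $x\leqq\gamma y$ for some $y\in Z(q)$. ∎

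**Definition 7.** A class of combinatorial problems is *approximable* if, for every fixed number of objectives and every fixed $\eta>0$, a $(1+\eta)$-complete set of each deterministic instance ($\delta=0$) with nonnegative rational costs can be computed in polynomial time.

The shortest path problem and the spanning tree problem are approximable, and so is perfect matching if randomization is allowed [PY00].

### 1.4 The thresholds

**Definition 8.** For integers $b,N,m\geqq0$ let $\rho(b,N,m)$ be the largest $\rho\in[0,1]$ with the following property: among any $N$ vectors in $\mathbb R^b_{\geqq0}$ there are at most $m$ whose sum is at least $\rho$ times the sum of all. For $m<0$ let $\rho(b,N,m):=0$. For $k,\Gamma\geqq1$ we define
$$\alpha(k,\Gamma):=\max_{\substack{d\in\mathbb Z\\0\leqq d\leqq\min\{k/2,\,\Gamma\}}}\ \frac1{\rho(k-2d,\ \Gamma-d,\ \Gamma-2d)}\ \in[1,\infty].$$

The formula arises when a scenario is imitated with a few representative elements. It can happen that $d$ deviating elements each determine two objectives and each need two representatives. This leaves $\Gamma-2d$ places for the other $\Gamma-d$ elements, which determine the other $k-2d$ objectives.

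**Theorem 9.** *Fix $k\geqq2$ and $\varepsilon>0$.*

1. *For every approximable class, a $(1+\varepsilon)\alpha(k,\Gamma)$-complete set can be computed in polynomial time whenever $\alpha(k,\Gamma)<\infty$. Here $\Gamma$ is part of the input.*
2. *Fix $\Gamma\geqq1$ and $1\leqq\gamma<\alpha(k,\Gamma)$. For every $n$ there is a shortest path instance of encoding length $O(n^2)$ in which every $\gamma$-complete set has $2^n$ paths.*

For a single disutility function the relevant factor is
$$\alpha'(k,\Gamma):=\begin{cases}\Gamma&\text{for }\Gamma\in\{1,k-1\},\\ \infty&\text{for }2\leqq\Gamma\leqq k-2,\\ \alpha(k-1,\Gamma-1)&\text{for }\Gamma\geqq k.\end{cases}$$

**Theorem 10.** *Fix $k\geqq2$ and $\varepsilon>0$.*

1. *For every approximable class, $z^u$ can be minimized within a factor $(1+\varepsilon)\alpha'(k,\Gamma)$ in polynomial time whenever $\alpha'(k,\Gamma)<\infty$. Here $\Gamma$ and $u$ are part of the input.*
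2. *Fix $\Gamma$, and assume $k\leqq5$, or $\Gamma<k$, or $\Gamma\geqq k^2-7k+15$. For every $1\leqq\gamma<\alpha'(k,\Gamma)$, minimizing $z^u$ within a factor $\gamma$ is NP-hard for the shortest path problem. This holds even if $u$ is a maximum of explicitly listed min-ordering functions.*

Table 1 shows the first values.

| | $\Gamma=1$ | $\Gamma=2$ | $\Gamma=3$ | $\Gamma=4$ | $\Gamma=5$ | $\Gamma=6$ |
|---|---|---|---|---|---|---|
| $k=2$ | ∞; 1 | 1; 1 | 1; 1 | 1; 1 | 1; 1 | 1; 1 |
| $k=3$ | ∞; 1 | ∞; 2 | 2; 1 | 3/2; 1 | 4/3; 1 | 5/4; 1 |
| $k=4$ | ∞; 1 | ∞; ∞ | ∞; 3 | 2; 2 | 2; 3/2 | 3/2; 4/3 |
| $k=5$ | ∞; 1 | ∞; ∞ | ∞; ∞ | ∞; 4 | 3; 2 | 2; 2 |

*Table 1: The values $\alpha(k,\Gamma)$; $\alpha'(k,\Gamma)$. All of them are exact thresholds.*

To evaluate $\alpha$ we use a standard rounding argument. The extremal problem defining $\rho$ was studied with linear programming methods by Bogdanov and Chelnokov [BC13].

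**Lemma 11.** *Let $v_1,\dots,v_N\in\mathbb R^b_{\geqq0}$ with $b\geqq1$, and let $\xi\in[0,1]^N$ satisfy $\sum_j\xi_j\leqq h$ for an integer $h$. Then there is an index set $K$ with $|K|\leqq h+b-1$ and $v(K)\geqq\sum_j\xi_jv_j$.*

*Proof.* Take a vertex of $\{\xi'\in[0,1]^N:\sum_j\xi'_jv_j=\sum_j\xi_jv_j\}$ that minimizes $\sum_j\xi'_j$, and let $K$ be its support. At most $b$ entries are fractional. If none is, then $|K|\leqq h$. Otherwise at most $h-1$ entries equal $1$. ∎

**Lemma 12.**

1. *$\alpha(k,\Gamma)=\infty$ for $1\leqq\Gamma<k$.*
2. *$\alpha(k,\Gamma)=1$ for $k\leqq2$ and $\Gamma\geqq k$.*
3. *For $\Gamma\geqq k\geqq3$,*
$$1+\frac1{\lfloor(\Gamma-2)/(k-2)\rfloor}\ \leqq\ \alpha(k,\Gamma)\ \leqq\ \frac{\Gamma-1}{\Gamma-k+1}.$$
*The first inequality is an equality if $\Gamma\geqq k^2-5k+8$, and hence always for $k\leqq4$.*

*Proof.* We first show that, for $b,N\geqq1$ and $t:=\lceil N/b\rceil$,
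$$\rho(b,N,N-1)=1-1/t.\tag{1}$$
In each coordinate, at most $t-1$ vectors contribute more than a fraction $1/t$ of the sum. Since $b(t-1)<N$, some vector does so in no coordinate, and we omit it. Conversely, take $N$ unit vectors that use each coordinate at most $t$ times. Omitting any of them loses at least a fraction $1/t$ in its coordinate.

Statement 1 follows from the term $d=1$. For $\Gamma=1$ its third argument is negative, and otherwise (1) applies with $t=1$.

Now let $\Gamma\geqq k$. The terms with $d=0$ or $2d=k$ equal $1$, which proves statement 2. For $k\geqq3$, equation (1) shows that the term $d=1$ equals the stated lower bound. For $1\leqq d<k/2$, Lemma 11 with all $\xi_j=(\Gamma-k+1)/(\Gamma-d)$ shows that the term $d$ is at most $(\Gamma-d)/(\Gamma-k+1)$. This gives the upper bound.

In particular, the terms with $d\geqq2$ are at most $1+(k-3)/(\Gamma-k+1)$. For $\Gamma\geqq k^2-5k+8$ this is at most $1+(k-2)/(\Gamma-2)$, and hence at most the term $d=1$. ∎

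The terms with $d\geqq2$ cannot be left out in general: $\rho(1,3,1)=1/3$ gives $\alpha(5,5)=3$.

## 2 Algorithms for problems with common deviations

Throughout this section we fix a rational $\eta>0$ with $(1+\eta)^5\leqq1+\varepsilon$. To *solve* a deterministic subproblem means to compute a $(1+\eta)$-complete set for it.

### 2.1 Convex hull approach

We first approximate the convex hulls of the sets $Z(q)$. The polytope $\{\xi\in[0,1]^q:\sum_e\xi_e\leqq\Gamma\}$ is integral, so
$$\operatorname{conv}D(q)=\Big\{\sum_{e\in q}\xi_e\delta_e:\ \xi\in[0,1]^q,\ \sum_{e\in q}\xi_e\leqq\Gamma\Big\}.\tag{2}$$
For $w\in\mathbb R^k_{\geqq0}$ let $\sigma_q(w):=\max_{y\in D(q)}w^\top y$. By [BS03],
$$\sigma_q(w)=\min_{\theta\geqq0}g_q(w,\theta),\qquad g_q(w,\theta):=\Gamma\theta+\sum_{e\in q}\max\{0,w^\top\delta_e-\theta\}.\tag{3}$$

Algorithm 1 guesses the extent of $D(q)$ in each objective. After this scaling a constant number of directions $w$ suffices, as in the approximation of convex bodies [AHV04]. Each direction becomes an objective with its own value of $\theta$, as in the Deterministic Subproblems Algorithm of [RSST17].

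---
**Algorithm 1** Convex hull algorithm

**Require:** an instance $(E,Q,\hat c,\delta,\Gamma)$
**Ensure:** a set $P\subseteq Q$

1. Set $L:=\lceil(2k+1)/\eta\rceil$ and $P:=\emptyset$.
2. For all $\mu\in\mathbb Z^k$ with $\mu_i\in\{0\}\cup\{2^j\delta_{e,i}:e\in E,\ 1\leqq2^j\leqq\Gamma\}$, perform Steps 3 and 4.
3. Let $W$ be the set of all $w$ with $w_i\in\{0,1/\mu_i,\dots,L/\mu_i\}$ if $\mu_i>0$ and $w_i=0$ otherwise.
4. For all $\theta\in\{0,1/\Gamma,\dots,2kL/\Gamma\}^W$, solve the deterministic problem with element costs
$$\hat c_{e,i}\ \ (i=1,\dots,k),\qquad\sum_{i:\mu_i=0}\delta_{e,i},\qquad\max\{0,w^\top\delta_e-\theta_w\}\ \ (w\in W),$$
and add the solutions to $P$.
---

**Theorem 13.** *For fixed $k$ and $\eta$, Algorithm 1 solves $O\big((|E|\log2\Gamma)^k\big)$ subproblems with a bounded number of objectives. For every $q\in Q$ it finds a $p$ with $\operatorname{conv}Z(p)\preceq(1+\eta)^2\operatorname{conv}Z(q)$.*

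*Proof.* The first claim follows from $|W|\leqq(L+1)^k$.

Let $q\in Q$ and $m_i:=\max_{y\in D(q)}y_i$. This number lies between $\max_{e\in q}\delta_{e,i}$ and $\Gamma$ times this value. Hence some $\mu$ in Step 2 satisfies $\mu\leqq m\leqq2\mu$. For $w\in W$ we then have $\sigma_q(w)\leqq w^\top m\leqq2kL$, so a minimizer in (3) is at most $2kL/\Gamma$. Rounding it up to a multiple $\theta_w$ of $1/\Gamma$ gives $g_q(w,\theta_w)\leqq\sigma_q(w)+1$.

The subproblem for $\mu$ and $\theta$ returns a $p$ with $\hat c(p)\leqq(1+\eta)\hat c(q)$ and
$$\sigma_p(w)\leqq g_p(w,\theta_w)\leqq(1+\eta)(\sigma_q(w)+1)\qquad\forall\,w\in W.$$
Moreover, the coordinates with $\mu_i=0$ vanish on $D(q)$, and therefore also on $D(p)$.

We claim that $\sigma_p(w)\leqq(1+\eta)^2\sigma_q(w)$ for all $w\geqq0$. We may assume that $w_i=0$ whenever $\mu_i=0$, that $w\neq0$ and, by scaling, that $\max_iw_i\mu_i=L$. Then $\sigma_q(w)\geqq L$. Round $w$ up to $w'\in W$. We get $\sigma_q(w')\leqq\sigma_q(w)+2k$, and so
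$$\sigma_p(w)\leqq\sigma_p(w')\leqq(1+\eta)(\sigma_q(w)+2k+1)\leqq(1+\eta)^2\sigma_q(w).$$

Any point outside the polyhedron $(1+\eta)^2\operatorname{conv}D(q)-\mathbb R^k_{\geqq0}$ is separated from it by some $w\geqq0$. The polyhedron therefore contains $\operatorname{conv}D(p)$. Adding the nominal costs completes the proof. ∎

For $\Gamma\geqq k$ let $\kappa:=\Gamma/(\Gamma-k+1)$. Applying Lemma 11 to $\xi/\kappa$, with $\xi$ as in (2), shows
$$\operatorname{conv}D(q)\preceq\kappa D(q).\tag{4}$$

**Corollary 14.** *For $\Gamma\geqq k$, Algorithm 1 returns a $(1+\eta)^2\kappa$-complete set.*

### 2.2 Container approach

For small $\Gamma$, passing to convex hulls loses too much. Instead, we construct polynomially many sets $F\subseteq E$ such that every solution $q$ lies in some $F$ for which $D(F)$ is not much larger than $D(q)$. Inside $F$ it then suffices to optimize the nominal costs. We borrow the words *fingerprint* and *container* from the hypergraph container method [BMS15, ST15].

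In this subsection $\Gamma$ is fixed. We choose an integer $T>\Gamma$ with
$$\tau:=1-\Gamma/T\geqq1/(1+\varepsilon).$$

#### 2.2.1 Fingerprints and containers

We need the following theorem of Bárány and Lehel.

**Theorem 15** ([BL87]). *For every $k$ there is a constant $\beta(k)$ with the following property. Every finite set $X\subseteq\mathbb R^k$ has a subset $X'$ of size at most $\beta(k)$ such that each $x\in X$ lies in the smallest axis-parallel box containing some two points $x',x''\in X'$. In particular, $x\leqq\max\{x',x''\}$.*

For $C\subseteq E$ let $[e]_C$ be the vector obtained by rounding each $\delta_{e,i}$ down to the grid
$$\{0\}\cup\{j\,\delta_{f,i}/T:\ f\in C,\ j=1,\dots,T^2\}.$$
Elements with the same rounded vector form a *$C$-class*. There are at most $(1+T^2|C|)^k$ such classes.

**Definition 16.** Let $C\subseteq C'\subseteq E$. An element $e$ is *covered* by $(C,C')$ if

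- $e\in C'$, or
- the $C$-class of $e$ contains at least $\Gamma$ elements of $C'$, among them $f$ and $f'$ (possibly equal) with $\delta_e\leqq\max\{\delta_f,\delta_{f'}\}$.

A *fingerprint* is a chain $\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_{k+1}\subseteq E$, and its *size* is $|C_{k+1}|$. Its *container* is the set of elements that are covered by $(C_l,C_{l+1})$ for every $l=0,\dots,k$.

**Lemma 17.** *There is a constant $s=s(k,\Gamma,T)$ such that every $q\subseteq E$ has a fingerprint of size at most $s$ whose container $F$ satisfies $C_{k+1}\subseteq q\subseteq F$.*

*Proof.* Given $C_l\subseteq q$, we obtain $C_{l+1}$ by adding elements from each $C_l$-class $X$. If $|X\cap q|\leqq\Gamma$, we add all of $X\cap q$. Otherwise we add any $\Gamma$ elements of $X\cap q$, together with the at most $\beta(k)$ elements that Theorem 15 provides for $\{\delta_e:e\in X\cap q\}$. Every element of $q$ is then covered by $(C_l,C_{l+1})$, and
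$$|C_{l+1}|\leqq|C_l|+(\Gamma+\beta(k))(1+T^2|C_l|)^k.\qquad∎$$

The next lemma is the central step. It shows that every scenario in a container can be imitated within the fingerprint, and that the imitation improves if one original element may be kept.

**Lemma 18.** *Let $F$ be the container of a fingerprint, and let $S\subseteq F$ with $1\leqq|S|\leqq\Gamma$.*

1. *If $\alpha(k,\Gamma)<\infty$, there is a $y'\in D(C_{k+1})$ with $\tau\delta(S)\leqq\alpha(k,\Gamma)\,y'$.*
2. *If $\alpha'(k,\Gamma)<\infty$, there are $e^*\in S$ and $y'\in D(C_{k+1}\cup\{e^*\})$ with $\tau\delta(S)\leqq\alpha'(k,\Gamma)\,y'$.*

*Proof.* Let $y:=\delta(S)$. For $\Gamma=1$, statement 2 is trivial.

For $\Gamma=k-1$, choose for each objective $i$ an element $e\in S$ with $\delta_{e,i}\geqq y_i/\Gamma$. Some element $e^*$ is chosen for two objectives. For each of the other $k-2$ objectives, Definition 16 gives an $f\in C_{k+1}$ with $\delta_{f,i}\geqq y_i/\Gamma$. These elements and $e^*$ prove statement 2.

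By Lemma 12, it remains to treat $\Gamma\geqq k$.

*Step 1: Choosing a level of the fingerprint.* Let $I_l$ be the set of objectives $i$ for which $y_i=0$ or some $f\in C_l$ satisfies $y_i/T\leqq\delta_{f,i}\leqq y_i$. Since $I_0\subseteq\dots\subseteq I_{k+1}\subseteq\{1,\dots,k\}$, there is an $l\leqq k$ with $I_l=I_{l+1}=:I$. From now on, classes and rounded vectors $[e]$ refer to $C_l$.

For $i\in I_l$ with $y_i>0$, the grid contains an arithmetic progression with step at most $y_i/T$ that runs from $0$ to at least $y_i$. Hence
$$\sum_{e\in S}[e]_i\geqq\tau y_i\qquad\forall\,i\in I.\tag{5}$$
On the other hand, $I=I_{l+1}$ gives
$$\delta_{f,i}\geqq y_i/T\ \Rightarrow\ \delta_{f,i}>y_i\qquad\forall\,i\notin I,\ f\in C_{l+1}.\tag{6}$$

*Step 2: Representatives.* Call $e\in S$ *significant* for $i\notin I$ if $\delta_{e,i}\geqq y_i/T$. Such an element exists because $T>|S|$. Assign each $i\notin I$ to a significant element, which we say *carries* $i$. Let $H$ be the set of elements that carry at least two objectives. We choose the assignment so that $d:=|H|$ is minimal. Note that $2d\leqq k\leqq\Gamma$.

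For each $e\in S$ there are $f,f'\in C_{l+1}$ in the class of $e$ with $\delta_e\leqq\max\{\delta_f,\delta_{f'}\}$; if $e\in C_{l+1}$, take $f=f'=e$. By (6), in every objective $i$ carried by $e$, one of $f,f'$ has a deviation larger than $y_i$. Thus there is a nonempty set $A_e\subseteq\{f,f'\}$ with
$$\delta(A_e)_i\geqq\tau y_i\qquad\text{for all $i$ carried by $e$},\tag{7}$$
where $|A_e|\leqq2$ for $e\in H$ and $|A_e|=1$ for $e\notin H$.

*Step 3: Making room for the representatives.* Let $H\subseteq H'\subseteq S$. Suppose that at most $b$ objectives are not carried by $H'$, that $|S\setminus H'|\leqq N$, and that $\rho:=\rho(b,N,m)>0$. We construct a set $S'$ with
$$|S'|\leqq m+\sum_{e\in H'}|A_e|\qquad\text{and}\qquad\delta(S')\geqq\rho\tau y.\tag{8}$$

Give each $e\in S\setminus H'$ a vector indexed by the objectives not carried by $H'$. For $i\in I$ its entry is $[e]_i$. For $i\notin I$ its entry is $1$ if $e$ carries $i$, and $0$ otherwise. After padding with zero vectors and zero coordinates, Definition 8 yields a set $K\subseteq S\setminus H'$ with $|K|\leqq m$ that retains a fraction $\rho$ of every coordinate.

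Let $B:=H'\cup K$. Since $\rho>0$, the set $B$ contains every element that carries an objective. By (5),
$$\sum_{e\in B}[e]_i\geqq\rho\tau y_i\qquad\forall\,i\in I.\tag{9}$$

Every class $X$ satisfies $|X\cap C_{l+1}|\geqq|X\cap S|$, because either $X\cap S\subseteq C_{l+1}$ or $|X\cap C_{l+1}|\geqq\Gamma$. Start with $S':=\bigcup_{e\in B}A_e$. In each class $X$, add elements of $X\cap C_{l+1}$ as long as $|X\cap S'|<|X\cap B|$.

Afterwards $|X\cap S'|\leqq\sum_{e\in X\cap B}|A_e|$, which gives the bound on $|S'|$. For $i\notin I$, the bound on $\delta(S')_i$ follows from (7). For $i\in I$ it follows from (9), since $S'$ has at least as many elements as $B$ in every class. This proves (8).

*Step 4: Statement 1.* Apply Step 3 with $H'=H$ and $(b,N,m)=(k-2d,\Gamma-d,\Gamma-2d)$. Then $S'\subseteq C_{l+1}$, $|S'|\leqq\Gamma$ and $\rho\geqq1/\alpha(k,\Gamma)$.

*Step 5: Statement 2.* If $d=0$, Step 4 has $\rho=1$ and we are done. Otherwise pick $e^*\in H$. We distinguish two cases.

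- *More than $2d$ objectives lie outside $I$.* Then $2d\leqq k-1\leqq\Gamma-1$. If $S=H$, let $H':=H$. Otherwise add one element to $H$, if possible one that carries an objective, to obtain $H'$. In both situations $H'$ carries at least $2d+1$ objectives and $|S\setminus H'|\leqq\Gamma-1-d$. Step 3 with $(b,N,m)=(k-1-2d,\Gamma-1-d,\Gamma-1-2d)$ gives $|S'|\leqq m+2d+1=\Gamma$.

- *Exactly $2d$ objectives lie outside $I$.* Then each element of $H$ carries two objectives, and no other element carries any. Let $i$ be carried by $e^*$. No other element is significant for $i$, since reassigning $i$ to it would decrease $d$. Therefore $\delta_{e^*,i}\geqq\tau y_i$, and (7) also holds for $A_{e^*}:=\{e^*\}$. This set lies in the class of $e^*$, so Step 3 remains valid and now gives $S'\subseteq C_{l+1}\cup\{e^*\}$. We apply it with $H'=H$, $d':=d-1$ and $(b,N,m)=(k-1-2d',\Gamma-1-d',\Gamma-1-2d')$. This gives $|S'|\leqq m+2d'+1=\Gamma$.

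In both cases $\rho\geqq1/\alpha(k-1,\Gamma-1)>0$, as required. ∎

#### 2.2.2 Computing an approximately complete set

For $F\subseteq E$ let $\mathcal P(F)$ be the deterministic problem with the $k+1$ objectives $\hat c(p)$ and $|p\setminus F|$. For every feasible $q\subseteq F$, solving $\mathcal P(F)$ yields a $p\subseteq F$ with $\hat c(p)\leqq(1+\eta)\hat c(q)$.

---
**Algorithm 2** Container algorithm

**Require:** an instance with $\alpha(k,\Gamma)<\infty$
**Ensure:** a set $P\subseteq Q$

1. Determine the containers of all fingerprints of size at most $s$.
2. Solve $\mathcal P(F)$ for each of these containers $F$, and return all solutions found.
---

**Theorem 19.** *For fixed $k$, $\Gamma$ and $\varepsilon$, Algorithm 2 finds a $(1+\varepsilon)\alpha(k,\Gamma)$-complete set by solving polynomially many subproblems.*

*Proof.* There are at most $((k+1)|E|+1)^s$ fingerprints, and each container is computed directly from Definition 16. Given $q\in Q$, take the fingerprint from Lemma 17. Its subproblem yields a $p\subseteq F$ with $\hat c(p)\leqq(1+\eta)\hat c(q)$. By Lemma 18 and $C_{k+1}\subseteq q$,
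$$D(p)\subseteq D(F)\preceq(1+\varepsilon)\alpha(k,\Gamma)\,D(q).$$
Adding the nominal costs gives the claim. ∎

#### 2.2.3 Minimizing one disutility function

If $u$ is known, we can test every single element against the fingerprint before admitting it. Let $M$ be the sum of all entries of $\hat c$ and $\delta$, and let
$$\Lambda:=\{0\}\cup\{(1+\eta)^j:\ j\in\mathbb Z_{\geqq0},\ (1+\eta)^j\leqq M\}.$$
The set $\Lambda^k$ has polynomial size. For every integer vector $y\in[0,M]^k$ it contains an $x$ with $x\leqq y\leqq(1+\eta)x$.

---
**Algorithm 3** Container algorithm for a given disutility function

**Require:** an instance with $\alpha'(k,\Gamma)<\infty$, a disutility function $u$
**Ensure:** a solution $p\in Q$

1. For every fingerprint of size at most $s$, with container $F$, and every $x\in\Lambda^k$, perform Steps 2 and 3.
2. For all $e\in E$ compute $\varphi(e):=\max\{u(x+y):y\in D(C_{k+1}\cup\{e\})\}$.
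3. For every value $\theta$ of $\varphi$, solve $\mathcal P(F_\theta)$ with $F_\theta:=\{e\in F:\varphi(e)\leqq\theta\}$.
4. Among all solutions found, return one that minimizes $z^u$.
---

**Theorem 20.** *For fixed $k$, $\Gamma$ and $\varepsilon$, Algorithm 3 minimizes $z^u$ within a factor $\gamma:=(1+\varepsilon)\alpha'(k,\Gamma)$. It runs in polynomial time on every approximable class.*

*Proof.* Since $\Gamma$ is fixed, $\varphi$ and $z^u$ can be evaluated by enumeration.

Let $q$ be optimal. Consider its fingerprint from Lemma 17, a vector $x\in\Lambda^k$ with $x\leqq\hat c(q)\leqq(1+\eta)x$, and $\theta:=\max_{e\in q}\varphi(e)$. From $C_{k+1}\subseteq q$ we get $\theta\leqq z^u(q)$. Since $q\subseteq F_\theta$, Step 3 finds a $p\subseteq F_\theta$ with $\hat c(p)\leqq(1+\eta)^2x\leqq\gamma x$.

Let $S\subseteq p$ be a nonempty set of at most $\Gamma$ elements that attains $z^u(p)$. With $e^*$ and $y'$ from statement 2 of Lemma 18,
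$$z^u(p)=u(\hat c(p)+\delta(S))\leqq\gamma\,u(x+y')\leqq\gamma\,\varphi(e^*)\leqq\gamma\,\theta\leqq\gamma\,z^u(q).\qquad∎$$

### 2.3 Combining both approaches

*Proof of statement 1 of Theorems 9 and 10.* Choose a constant $\Gamma_0\geqq k$ such that $\kappa\leqq1+\eta$ for all $\Gamma\geqq\Gamma_0$. For the finitely many $\Gamma<\Gamma_0$ we use Theorems 19 and 20. For $\Gamma\geqq\Gamma_0$, Corollary 14 gives a $(1+\eta)^3$-complete set $P$. This proves the claim of Theorem 9.

For Theorem 10 we still have to select a solution from $P$. For each $p\in P$ we compute
$$\tilde z(p):=\max\{u(\hat c(p)+x):\ x\in\Lambda^k,\ \{x\}\preceq\operatorname{conv}D(p)\}.$$
By (2), this requires one linear program for each $x$. The choice of $\Lambda$ gives $z^u(p)\leqq(1+\eta)\tilde z(p)$, and (4) gives $\tilde z(p)\leqq(1+\eta)z^u(p)$. A minimizer of $\tilde z$ in $P$ is therefore optimal within $(1+\eta)^5\leqq1+\varepsilon$. ∎

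**Remark 21.** If $u$ is quasiconvex, its maxima over $Z(p)$ and $\operatorname{conv}Z(p)$ agree, so (4) is not needed. Theorem 13 then gives the factor $1+\varepsilon$ for all $k$ and $\Gamma$.

## 3 Lower bounds

The graphs in Sections 3.1 and 3.2 are series of *stages*. Each stage consists of parallel directed *routes*, and a path chooses one route per stage. The stages are followed by some *fixed edges*, which belong to every path. All nominal costs are zero.

### 3.1 The size of approximately complete sets

*Proof of statement 2 of Theorem 9.* Choose $d$ as in Definition 8 with $\rho(k-2d,\Gamma-d,\Gamma-2d)<1/\gamma$. Then $d\geqq1$.

There are $N:=\Gamma-d$ nonnegative vectors $v_1,\dots,v_N$, supported on the last $k-2d$ objectives, such that no index set $K$ with $|K|\leqq\Gamma-2d$ satisfies $\gamma\,v(K)\geqq\sum_hv_h$. For $\Gamma-2d<0$ this holds vacuously. The property is preserved under small perturbations and under scaling, so we may take the vectors to be integral.

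Let $R>\gamma$ be an integer. For $j=1,\dots,d$ and $a=1,\dots,2n$, let $g_{j,a}$ have the entry $R^a$ in objective $2j-1$, the entry $R^{2n-a}$ in objective $2j$, and zeros elsewhere.

The graph has $n$ stages. Stage $i$ has two routes, numbered $2i-1$ and $2i$. Route $a$ consists of $d$ edges with deviations $g_{1,a},\dots,g_{d,a}$, and we call $j$ the *type* of the edge with deviation $g_{j,a}$. There are $N$ fixed edges, with deviations $v_1,\dots,v_N$. The encoding length is $O(n^2)$.

Let $p\neq q$ be paths, and let $a$ be a route used by $p$ but not by $q$. Since $d+N=\Gamma$,
$$y:=\sum_{j=1}^dg_{j,a}+\sum_{h=1}^Nv_h\in Z(p).$$
Suppose that $y\leqq\gamma\,\delta(S)$ for some $S\subseteq q$ with $|S|\leqq\Gamma$. For $a'\neq a$, one entry of $g_{j,a'}$ is smaller than the same entry of $g_{j,a}$ by a factor of at least $R>\gamma$. Hence $S$ contains at least two edges of each type. It then contains at most $\Gamma-2d$ fixed edges, which contradicts the choice of the $v_h$.

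Thus $Z(p)\preceq\gamma Z(q)$ holds only for $p=q$, and a $\gamma$-complete set contains all $2^n$ paths. ∎

Above the threshold, the degree of the polynomial in Theorem 9 has to depend on $\varepsilon$, already for two objectives.

**Example 22.** Let $k=\Gamma=2$, let $J\geqq2$ be even, and let $\gamma:=1+1/(2J)$. An edge of type $j\in\{1,\dots,J\}$ with parameter $a\in\{1,\dots,n\}$ has deviation $(j,3^{(J-j)n+a})$. There are $J/2$ stages with $n$ routes each. Route $a$ of stage $i$ has an edge of type $2i-1$ with parameter $a$ and an edge of type $2i$ with parameter $n+1-a$. One fixed edge has deviation $(J,0)$.

If $p\neq q$, then for some type $j$ the parameter $a$ on $p$ is larger than the one on $q$. Consider $y=(J+j,3^{(J-j)n+a})\in Z(p)$ and any set $S$ of at most two edges of $q$. If $S$ contains an edge of type less than $j$, then $\delta(S)_1\leqq J+j-1<y_1/\gamma$. Otherwise $\delta(S)_2\leqq\frac23y_2<y_2/\gamma$. Hence every $\gamma$-complete set contains all $n^{J/2}$ paths, although the encoding length is $O(J^2n^2)$.

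### 3.2 Hardness for one disutility function

We use the hardness of Label Cover, which follows from [ALM+98] and [Raz98]. An instance consists of a bipartite graph with sides $V$ and $V'$, an alphabet $\Sigma$ and a map $\pi_{vv'}:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ *satisfies* the edge $vv'$ if $\pi_{vv'}(\ell(v))=\ell(v')$. For every $\zeta>0$ there is a constant alphabet size for which it is NP-hard to distinguish the following two cases: some labeling satisfies all edges, or every labeling satisfies less than a fraction $\zeta$ of them.

**Lemma 23.** *Fix $r\geqq2$. Given stages whose routes are labeled with subsets of $\{1,\dots,r\}\times\{1,\dots,n\}$, it is NP-hard to distinguish the following cases.*

- *(Yes) Some path collects, for each $a$, at most one of the pairs $(1,a),\dots,(r,a)$.*
- *(No) Every path collects, for some $a$, all of the pairs $(1,a),\dots,(r,a)$.*

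*Proof.* Take Label Cover with $\zeta=1/r$. Let $a=1,\dots,n$ enumerate the tuples $(v',\lambda_1,\dots,\lambda_r)$ with $v'\in V'$ and pairwise distinct labels $\lambda_j$. Create a stage for each $v\in V$, with a route for each $\lambda\in\Sigma$. This route contains $(j,a)$ if $a=(v',\lambda_1,\dots,\lambda_r)$, $vv'$ is an edge and $\pi_{vv'}(\lambda)=\lambda_j$.

A labeling that satisfies all edges gives a path as in case (Yes). Conversely, suppose that a path collects all $r$ pairs for no $a$. Its routes define labels on $V$ that are mapped to fewer than $r$ distinct labels at each $v'$. Giving each $v'$ the most frequent of these satisfies at least a fraction $1/r$ of the edges. ∎

*Proof of statement 2 of Theorem 10.* There is nothing to prove if $\alpha'(k,\Gamma)=1$. By Lemma 12, applied to $(k-1,\Gamma-1)$, it suffices to show hardness in three situations:

- (A) $2\leqq\Gamma\leqq k-2$ and $\gamma$ is arbitrary. We set $r:=2$.
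- (B) $\Gamma=k-1\geqq2$ and $\gamma<\Gamma$. We set $r:=\Gamma$.
- (C) $\Gamma\geqq k\geqq4$ and $\gamma<1+1/\lfloor(\Gamma-3)/(k-3)\rfloor$. We set $r:=2$.

Choose an integer $R>\gamma$. In (B) and (C) we have $\gamma<r$, and we also require $1+(r-1)/R<r/\gamma$.

*The instance.* Take an instance from Lemma 23. Each route consists of an edge with deviation $0$ and, for each of its pairs $(j,a)$, an edge of type $j$ with deviation $g_{j,a}$. The nonzero entries of $g_{j,a}$ are

- in (A): $R^a$ in objective $2j-1$ and $R^{n-a}$ in objective $2j$;
- in (B) and (C): $R^{n-a}$ in objective $j$ and $R^a$ in objective $r+1$.

We add $N:=\Gamma-r$ fixed edges. Their deviations $v_1,\dots,v_N$ are unit vectors, spread as evenly as possible over the unused objectives. In (A) they are pairwise distinct, because $N\leqq k-4$. In (B) we have $N=0$. In (C) each objective receives at most $t:=\lfloor(\Gamma-3)/(k-3)\rfloor+1$ of them, and $1-1/t<1/\gamma$. In all situations, therefore, omitting a fixed edge leaves less than a fraction $1/\gamma$ of some entry of $\sum_hv_h$.

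Finally, let
$$x^a:=\sum_{j=1}^rg_{j,a}+\sum_{h=1}^Nv_h,\qquad u:=\max_{a=1,\dots,n}u_{x^a}.$$

*Case (No).* Every path $q$ has $x^a\in Z(q)$ for some $a$, so $z^u(q)\geqq1$.

*Case (Yes).* Let $q$ be the path from Lemma 23. We show that $z^u(q)<1/\gamma$. Otherwise $x^a\leqq\gamma\,\delta(S)$ for some $a$ and some $S\subseteq q$ with $|S|\leqq\Gamma$. Then $S$ contains all $N$ fixed edges and at least one edge of each type. Since $N+r=\Gamma$, it contains exactly one edge of each type $j$, say with deviation $g_{j,a_j}$. By the choice of $q$, at most one $a_j$ equals $a$.

In (A), $R>\gamma$ forces $a_1=a_2=a$, a contradiction. In (B) and (C), objective $j$ forces $a_j\leqq a$. It follows that
$$\delta(S)_{r+1}\leqq\Big(1+\frac{r-1}R\Big)R^a<\frac{rR^a}\gamma=\frac{x^a_{r+1}}\gamma,$$
again a contradiction.

A $\gamma$-approximate path thus has value less than $1$ exactly in case (Yes). Its value can be computed in polynomial time, because $\Gamma$ is fixed. ∎

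Situation (C) does not use the assumption $\Gamma\geqq k^2-7k+15$. For the pairs excluded in Theorem 10, the threshold therefore lies between $1+1/\lfloor(\Gamma-3)/(k-3)\rfloor$ and $\alpha(k-1,\Gamma-1)$, unless $\mathrm P=\mathrm{NP}$.

### 3.3 Exact robust efficiency

For two objectives and $\Gamma\geqq2$, Theorem 9 gives an approximation scheme. The exact problem is much harder.

**Theorem 24.** *Deciding whether a given path is robust efficient is $\Pi_3^p$-complete for $k=2$, if $\Gamma$ is part of the input.*

*Proof.* Membership follows from Definition 3. For hardness, we start from the $\Sigma_3^p$-complete problem of deciding $\exists x\,\forall y\,\exists z\;\phi(x,y,z)$ for a 3-CNF formula $\phi$ [Wra76], and use the usual encoding by subset sums.

A clause is satisfied if and only if its number of true literals equals $1$ plus the sum of two new bits, which we append to $z$. The two sides of this equation differ by at most $3$. Multiplying the equation of clause $j$ by $4^j$ and adding up therefore gives an equivalent single equation. The formula takes the form
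$$\exists x\,\forall y\,\exists z:\quad a_0+a^\top x+b^\top y=d^\top z\tag{10}$$
with integer coefficients and binary variables.

Let $n$ be the length of $x$, and let $\Gamma$ be the total length of $y$ and $z$. Let $M$ be an integer exceeding twice the absolute value of every coefficient, and write $\langle v\rangle:=(M+2v,M-2v)$. The graph has two parallel parts, and all unspecified data are zero.

- The first part is a single path $q$ with total nominal cost $(n+1)\langle0\rangle+(1,1)$. It has an edge with deviation $\langle d_j\rangle$ for each $j$, and $\Gamma$ edges with deviation $\langle0\rangle$.
- The second part begins with an edge of nominal cost $\langle a_0\rangle$. For $j=1,\dots,n$ there follows a choice between the nominal costs $\langle a_j\rangle$ and $\langle0\rangle$. It ends with an edge of deviation $\langle b_j\rangle$ for each $j$, and $\Gamma$ edges of deviation $\langle0\rangle$. Its paths $p_x$ correspond to the vectors $x$.

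Every maximal worst case uses exactly $\Gamma$ edges with nonzero deviation. With $M':=(n+1+\Gamma)M$, the maximal points of $Z(p_x)$ are therefore $(M'+2v,M'-2v)$ for $v=a_0+a^\top x+b^\top y$. Those of $Z(q)$ are $(M'+1+2v',M'+1-2v')$ for $v'=d^\top z$.

A point of the first kind is at most a point of the second kind if and only if $v=v'$, and then it is strictly smaller. Hence $q$ is dominated if and only if (10) holds. ∎

## 4 Conclusion

We have determined the approximability of the set-based robust efficient set when at most $\Gamma$ elements deviate jointly in all objectives. Above $\alpha(k,\Gamma)$ the problem reduces to polynomially many deterministic subproblems, and below it small approximating sets need not exist. The threshold tends to $1$ as $\Gamma$ grows. By Theorem 13 it disappears if deviations may be fractional, so it is caused by the discreteness of the disturbances.

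Several questions remain. For each $k\geqq6$, the threshold for one disutility function is only bounded for the finitely many $\Gamma$ with $k\leqq\Gamma<k^2-7k+15$. The fingerprint size in Lemma 17 is far too large for computations, and Example 22 only shows that the exponent must grow linearly in $1/\varepsilon$. It would also be interesting to know whether similar thresholds exist when the deviating elements must satisfy a knapsack or matroid constraint.

## References

[AHV04] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM* 51, 2004.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.

[BC13] I. I. Bogdanov and G. R. Chelnokov. Finding a subset of nonnegative vectors with a coordinatewise large sum. *Discrete Mathematics* 313, 2013.

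[BHR+23] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, and D. Vanderpooten. Approximating multiobjective optimization problems: How exact can you be? arXiv:2305.15142, 2023.

[BL87] I. Bárány and J. Lehel. Covering with Euclidean boxes. *European Journal of Combinatorics* 8, 1987.

[BMS15] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society* 28, 2015.

[BS03] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming* 98, 2003.

[DY09] I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing* 39, 2009.

[EIS14] M. Ehrgott, J. Ide, and A. Schöbel. Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research* 239, 2014.

[EQ22] G. Eichfelder and E. Quintana. Set-based robust optimization of uncertain multiobjective problems via epigraphical reformulations. arXiv:2212.14018, 2022.

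[MS13] S. Mittal and A. S. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research* 61, 2013.

[PY00] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *Proceedings of FOCS*, 2000.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

[RSST17] A. Raith, M. Schmidt, A. Schöbel, and L. Thom. Multi-objective minmax robust combinatorial optimization with cardinality-constrained uncertainty. arXiv:1701.06317, 2017.

[RSST18] A. Raith, M. Schmidt, A. Schöbel, and L. Thom. Extensions of labeling algorithms for multi-objective uncertain shortest path problems. *Networks* 72, 2018.

[SST19] M. Schmidt, A. Schöbel, and L. Thom. Min-ordering and max-ordering scalarization methods for multi-objective robust optimization. *European Journal of Operational Research* 275, 2019.

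[ST15] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae* 201, 2015.

[Wra76] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
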